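# Sharp Limits on Large and Moderate Deviations for the Realized Laplace Transform of Volatility under Jumps and Unbounded Drift

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feng, He and Liu stated large and moderate deviation principles for the empirical realized Laplace transform of volatility (ERLTV). They assign to an error of size $t/\sqrt n$ a probability whose logarithm is of order $-t^2$, for any locally bounded drift. We determine what is achievable when the drift has linear growth, the jumps are bounded and of finite activity, and the volatility is non-random and Lipschitz. For an Ornstein–Uhlenbeck process with Poisson jumps, the large deviation speed of the ERLTV is $\sqrt n\log n$ instead of $n$, and the stated moderate deviation principle holds if and only if $t=o(n^{1/6}(\log n)^{2/3})$. Over adapted drifts with a given linear growth bound, the minimax error probability is $\exp\{-(C_*+o(1))\,t(\log t)^{3/2}\}$ whenever $t\to\infty$ and $t=o(\sqrt n)$, with an explicit constant $C_*$. An estimator based on extreme quantiles attains this bound, and the ERLTV does not. For small fixed errors the minimax speed is $\sqrt n(\log n)^{3/2}$, even for time-dependent drift coefficients that are Lipschitz in the state.

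## 1. Introduction

Let
$$
\mathrm dX_s=a_s\,\mathrm ds+\sigma_s\,\mathrm dW_s+\int_{\mathbb R}\delta(s-,x)\,\mu(\mathrm ds,\mathrm dx),\qquad 0\le s\le 1,\tag{1}
$$
be an Itô semimartingale observed at the times $i/n$, with increments $\Delta_i^nX=X_{i/n}-X_{(i-1)/n}$. Todorov and Tauchen (2012) introduced the realized Laplace transform of volatility and its empirical version, the ERLTV:
$$
F(u)=\int_0^1e^{-u\sigma_s^2}\,\mathrm ds,\qquad V_n(u)=\frac1n\sum_{i=1}^n\cos\big(\sqrt{2nu}\,\Delta_i^nX\big).
$$
Neither the drift nor jumps of finite variation appear in the central limit theorem for $V_n(u)$.

Tail probabilities of volatility estimators have been studied by several authors. Djellout, Guillin and Wu (1999), Kanaya and Otsu (2012) and Djellout, Guillin and Samoura (2017) treat realized variance and covariance. Mancini (2008) and Jiang (2010) treat estimators that are robust to jumps. Feng, He and Liu (2020) state large and moderate deviation principles for $V_n(u)$ with a locally bounded drift and jumps of finite variation. In these results the exponent of an error $t/\sqrt n$ has the Gaussian order $t^2$. Jacod and Reiß (2014) give minimax lower bounds under jumps, but these concern rates in probability and not tail exponents.

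We ask how far Gaussian tails extend. Localization removes an unbounded drift from a central limit theorem, but not from a tail estimate. A burst of $k$ bounded jumps has probability about $e^{-k\log k}$. It touches only $k$ increments directly. It can also carry the process to a level where a drift of linear growth is of order $k$, and this drift then acts on all later increments.

This mechanism has two consequences. First, Theorems 1 and 2 of Feng, He and Liu (2020) are false in their stated generality, already for the Ornstein–Uhlenbeck process with Poisson jumps. We find the correct large deviation principle for that process and the exact range of the moderate deviation principle. Second, no other estimator restores Gaussian tails uniformly. Our main result, Theorem 3, gives the best possible exponent, including its constant.

The table shows the order of $-\log\sup\mathbb P(\sqrt n\,|\text{error}|\ge t)$. The volatility is non-random and Lipschitz, and the jumps are bounded and of finite activity.

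| Drift | Range | ERLTV | Best estimator |
|---|---|---|---|
| adapted, linear growth | $1\ll t\ll\sqrt n$ | $t\log t$ | $t(\log t)^{3/2}$ |
| $b(s,X_s)$, Lipschitz in $X_s$ | $1\ll t\le n^{1/2-\varepsilon}$ | $\min\{t^2,\,n^{1/4}t^{1/2}\log n\}$ | the same |
| either class | $t=x\sqrt n$, $x$ small | $\sqrt n\log n$ | $\sqrt n(\log n)^{3/2}$ |

Several ideas used here have earlier sources. The takeover of a Gaussian zone by a single rare event goes back to Nagaev (1969). Reduced speeds for long-time functionals of diffusions appear in Bazhba et al. (2022). Blockwise quantiles at fixed levels were used to estimate volatility by Christensen, Oomen and Podolskij (2010), whereas our quantile level moves into the tail. Lemma 2 builds a drift from a prescribed flow of marginal laws, as in Nelson (1967). The use of Gauss quadrature in Theorem 4 follows Wu and Verdú (2010) and Wu and Yang (2020).

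Section 2 fixes the models. Section 3 treats $V_n(u)$, Section 4 treats arbitrary estimators, and Section 5 extends the lower bounds to Lipschitz drift coefficients. The proofs are in Section 6.

## 2. Setup

In (1), $X_0=0$, $W$ is a Brownian motion and $\mu$ is a Poisson measure with compensator $\mathrm ds\otimes\nu(\mathrm dx)$. Both are taken relative to one filtration satisfying the usual conditions, so they are independent. We fix positive constants $u,K,D,\lambda,L$ and $\sigma_{\min}<\sigma_{\max}$, and write $F=F(u)$, $V_n=V_n(u)$ and $N_s=\mu([0,s]\times\mathbb R)$.

**Assumption 1.** The volatility is non-random and $L$-Lipschitz, with values in $[\sigma_{\min},\sigma_{\max}]$. The jump coefficient is predictable, $|\delta|\le D$, and $\nu(\mathbb R)\le\lambda$. The drift is adapted and càdlàg, and
$$|a_s|\le K(1+|X_s|).$$

**Assumption 2.** In addition, $a_s=b(s,X_s)$ for a non-random function $b$ with $|b(s,0)|\le K$ and $|b(s,x)-b(s,x')|\le K|x-x'|$.

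Let $\mathcal A$ be the class of models satisfying Assumption 1, and $\mathcal B\subset\mathcal A$ the class satisfying both. An estimator is a measurable function $T$ of $(X_{i/n})_{i\le n}$. For a class $\mathcal C$, the minimax error probability is
$$
R_n(t,\mathcal C)=\inf_T\sup_{\mathcal C}\mathbb P\big(\sqrt n\,|T-F|\ge t\big).
$$

Large deviation principles (LDP) are understood as in Dembo and Zeitouni (1998). Our speeds tend to infinity, so speed $b_n$ and rate $I$ correspond to probabilities $e^{-b_nI}$. For $t_n\to\infty$ with $t_n=o(\sqrt n)$, we say that *the MDP holds at scale $t_n$* if $\sqrt n(V_n-F)/t_n$ satisfies the LDP with speed $t_n^2$ and rate function
$$
\frac{x^2}{2\Sigma},\qquad \Sigma=\frac12\int_0^1\big(1-e^{-2u\sigma_s^2}\big)^2\,\mathrm ds .
$$
This is the conclusion of Theorem 2 of Feng, He and Liu (2020), with their $m_n$ equal to $\sqrt n/t_n$.

## 3. Large and moderate deviations of $V_n(u)$

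Consider the single model
$$
\mathrm dX_s=-KX_s\,\mathrm ds+\sigma\,\mathrm dW_s+D\,\mathrm dN_s,\tag{2}
$$
where $\sigma\in[\sigma_{\min},\sigma_{\max}]$ is constant and $N$ is a Poisson process of rate $\lambda$. It belongs to $\mathcal B$. For a finite positive measure $\pi$ on $[0,1]$, put
$$
\mathcal G(\pi)=F\int_0^1\cos\Big(\sqrt{2u}\,K\int_{[0,s]}e^{-K(s-s')}\pi(\mathrm ds')\Big)\mathrm ds .
$$

**Theorem 1.** *In model (2), $V_n$ satisfies the LDP with speed $\sqrt n\log n$ and good rate function*
$$
J(x)=\frac1{2D}\inf\{\pi([0,1]):\ \mathcal G(\pi)=x\}.
$$
*The function $J$ is finite exactly on $[-F,F]$ and vanishes only at $F$.*

**Theorem 2.** *Let $t_n\to\infty$ and $t_n=o(\sqrt n)$. If*
$$
t_n=o\big(n^{1/6}(\log n)^{2/3}\big),\tag{3}
$$
*then the MDP holds at scale $t_n$ in every model of $\mathcal B$. If (3) fails, then the MDP fails at scale $t_n$ in model (2).*

**Remark 1.** Model (2) meets the hypotheses of Theorems 1 and 2 of Feng, He and Liu (2020). Their Theorem 1 would give $\mathbb P(V_n<F-x)\le e^{-cn}$, whereas this probability is at least $e^{-C\sqrt n\log n}$ for $0<x<2F$. Their proofs factorize the moment generating function over the increments of $X$. That step is valid for non-random coefficients, but not for a drift that depends on $X$.

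With general adapted drifts, the worst-case tail is not Gaussian at any of these scales.

**Proposition 1.** *If $t_n\to\infty$ and $t_n=o(\sqrt n)$, then*
$$
-\log\sup_{\mathcal A}\mathbb P\big(\sqrt n\,|V_n-F|\ge t_n\big)\asymp t_n\log t_n .
$$
*For $t_n=x\sqrt n$ with $x>0$ fixed and small, the same holds both for $\mathcal A$ and for $\mathcal B$.*

## 4. Large and moderate deviations of arbitrary estimators

Define
$$
G=\max_{\sigma_{\min}\le x\le\sigma_{\max}}2uxe^{-ux^2},\qquad C_*=\frac{\sqrt2}{DG\,(e^K-1)} .
$$
Choose a bounded non-increasing function $g$ on $\mathbb R$ such that $g(x)=e^{-ux^2}$ on $[\sigma_{\min},\sigma_{\max}]$, $|g'|\le G$, and $g'$ is Lipschitz. For example, let $g'$ go linearly to zero outside this interval.

Let $t_n\to\infty$ with $t_n\le\sqrt n$, and let $Z$ be standard normal. For large $n$, define a rank $r$ and a level $y$ by
$$
r=\Big\lceil\frac{\sqrt n\,(\log t_n)^2}{t_n}\Big\rceil,\qquad \mathbb P(|Z|>y)=\frac r{\sqrt n}.
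$$
Divide the $n$ sampling intervals into $\lfloor\sqrt n\rfloor$ consecutive blocks $I_l$ whose sizes differ by at most one, and let $|I_l|$ be the length of $I_l$ in time. Let $Q_l$ be the $r$-th largest of the values $\sqrt n\,|\Delta_i^nX|$ in block $l$. Our estimator is
$$
\widehat F_n=\sum_l|I_l|\,g(Q_l/y).
$$
It depends on $t_n$, but not on $K$, $D$, $\lambda$ or $L$.

**Theorem 3.** *Let $t_n\to\infty$.*

*1) If $t_n\le\sqrt n$, then*
$$
\sup_{\mathcal A}\mathbb P\big(\sqrt n\,|\widehat F_n-F|\ge t_n\big)\le\exp\big\{-(C_*+o(1))\,t_n(\log t_n)^{3/2}\big\}.
$$

*2) If $t_n=o(\sqrt n)$, no estimator does better:*
$$
\lim_{n\to\infty}\frac{-\log R_n(t_n,\mathcal A)}{t_n(\log t_n)^{3/2}}=C_* .
$$

**Remark 2.** Since 2) holds for every such sequence, a diagonal argument gives a statement about fixed errors:
$$
\lim_{x\downarrow0}\ \limsup_{n\to\infty}\Big|\frac{-\log R_n(x\sqrt n,\mathcal A)}{x\sqrt n\,(\log n)^{3/2}}-\frac1{2DG(e^K-1)}\Big|=0 .
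$$

**Remark 3.** The exponent can be understood as follows. A drift of size $k$ moves a normalized increment by at most $k/\sqrt n$. At $y$ standard deviations, this resembles a change of volatility of $k/(y\sqrt n)$. An error $t/\sqrt n$ therefore needs about $ty$ jumps, which cost $ty\log t$. Large $y$ protects against the drift, but beyond $y=\sqrt{2\log t}$ too few observations remain.

## 5. Extension: lower bounds for Lipschitz drift coefficients

The least favourable drifts in Theorem 3 depend on the past of the process. Gaussian tails are also limited under the classical conditions of Assumption 2.

**Theorem 4.** *1) Let $t_n\to\infty$ and $t_n\le n^{1/2-\varepsilon}$ for some $\varepsilon>0$. Then*
$$
-\log R_n(t_n,\mathcal B)\asymp\min\{t_n^2,\ n^{1/4}t_n^{1/2}\log n\},
$$
*and $V_n$ attains this order.*

*2) There is $x_0>0$ such that, for each fixed $x\in(0,x_0]$,*
$$
-\log R_n(x\sqrt n,\mathcal B)\asymp\sqrt n\,(\log n)^{3/2}.
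$$
*This order is attained by $\widehat F_n$ and not by $V_n$.*

**Remark 4.** By 1), the Gaussian zone of every estimator, taken uniformly over $\mathcal B$, ends no later than the boundary in (3). We do not determine the constants in Theorem 4, nor the order between its two ranges.

## 6. Proofs

The letters $c,C$ denote positive constants. They may depend on fixed parameters, but not on $n$ or on the model. We write $t=t_n$ and $\omega=\sqrt{2u}$, call the sampling intervals *cells*, and use $\|\cdot\|$ for the supremum norm.

Put $M_s=\int_0^s\sigma\,\mathrm dW$ and $v_i^2=n\int_{(i-1)/n}^{i/n}\sigma_s^2\,\mathrm ds$. Then $\sqrt n\,\Delta_i^nM=v_iZ_i$, where the $Z_i$ are independent standard normal variables, independent of $\mu$.

Let $\Xi=1+\sup_s|M_s|+DN_1$. Gronwall's inequality gives
$$
1+|X_s|\le\Xi e^{Ks},\qquad |a_s|\le K\Xi e^{Ks}.\tag{4}
$$
The supremum of $|M|$ has a Gaussian tail, and $\mathbb P(N_1\ge k)\le(e\lambda/k)^k$. Hence
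$$
\log\sup_{\mathcal A}\mathbb P(\Xi>A)\le-(1+o(1))\,D^{-1}A\log A,\qquad A\to\infty.\tag{5}
$$
If $N$ has rate $\lambda$ and $s_0$ stays away from zero, then
$$
\log\mathbb P(N_{s_0}=N_1=k)=\log\frac{e^{-\lambda}(\lambda s_0)^k}{k!}\sim-k\log k,\qquad k\to\infty.\tag{6}
$$

The statistic $V_n^0=n^{-1}\sum_i\cos(\omega v_iZ_i)$ has bounded independent summands and mean $F+O(1/n)$. By Hoeffding's inequality, for large $n$,
$$
\mathbb P\big(\sqrt n\,|V_n^0-F|\ge t/2\big)\le e^{-ct^2}.\tag{7}
$$
For $t=o(\sqrt n)$, Taylor expansion gives $t^{-2}\log\mathbb E\exp\{\theta t\sqrt n(V_n^0-F)\}\to\theta^2\Sigma/2$. So $V_n^0$ satisfies the MDP by the Gärtner–Ellis theorem. This is the case $a=\delta=0$ of Feng, He and Liu (2020).

Finally, let $h^2(P,Q)=\frac12\int(\sqrt{\mathrm dP}-\sqrt{\mathrm dQ})^2$. For product measures $P=\bigotimes P_i$, $Q=\bigotimes Q_i$ and any event $B$, Le Cam's inequality (Tsybakov, 2009, Section 2.4) gives
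$$
P(B)+Q(B^c)\ge\frac12\prod_i\big(1-h^2(P_i,Q_i)\big)^2.\tag{8}
$$

**Proof of Theorem 1:** Write $X=X^c+\Psi$. Here $X^c$ solves (2) without jumps, and $\Psi_s=D\int_{[0,s]}e^{-K(s-s')}\mathrm dN_{s'}$. Put $\psi_i=\sqrt n\,\Delta_i^n\Psi$ and $\pi_n=D\,\mathrm dN/\sqrt n$. Since the cosine is Lipschitz,
$$
V_n=\frac1n\sum_i\cos\big(\omega(\sigma Z_i+\psi_i)\big)+O\big(\|X^c\|/\sqrt n\big).
$$
Given $N$, the summands are independent with means $F\cos(\omega\psi_i)$. If cell $i$ has no jump, then $|\psi_i+K\Psi_s/\sqrt n|\le CN_1n^{-3/2}$ for $s$ in that cell. At most $N_1$ cells have a jump. Therefore
$$
V_n=\mathcal G(\pi_n)+U_n+O(N_1/n)+O\big(\|X^c\|/\sqrt n\big),\tag{9}
$$
where, given $N$, $U_n$ is an average of $n$ independent centred variables bounded by 2. The process $X^c$ is independent of $N$, and $\|X^c\|$ has a Gaussian tail. For each $\eta>0$ it follows that $\mathbb P(|V_n-\mathcal G(\pi_n)|>\eta)\le Ce^{-cn}$. Thus $V_n$ and $\mathcal G(\pi_n)$ are exponentially equivalent at speed $\sqrt n\log n$.

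At this speed, $\pi_n$ satisfies the LDP in the weak topology with the good rate function $\pi([0,1])/(2D)$. The upper bound follows from the Poisson tail of the total mass. For the lower bound, fix a neighbourhood of $\pi$ and a sufficiently fine finite partition of $[0,1]$ into intervals $B_j$ of positive length. If $N$ has exactly $\lfloor\sqrt n\,\pi(B_j)/D\rfloor$ jumps in each $B_j$, then $\pi_n$ lies in the neighbourhood for large $n$. This event has log-probability
$$-\frac{\pi([0,1])}{2D}\sqrt n\log n+O(\sqrt n).$$

Under weak convergence, the inner integral in $\mathcal G$ converges at every $s$ that is not an atom of the limit. So $\mathcal G$ is continuous, and the contraction principle gives the LDP.

Clearly $|\mathcal G|\le F$. The measure $\pi=q(\text{unit mass at }0+K\,\mathrm ds)$ gives $\mathcal G(\pi)=F\cos(\omega Kq)$, so every value in $[-F,F]$ is attained. Finally, $\mathcal G(\pi)\to F$ as $\pi([0,1])\to0$, so $J$ vanishes only at $F$. $\square$

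**Lemma 1.** *Let $t\to\infty$ with $t\le\sqrt n$. For each $\eta>0$ there is $c>0$ such that, for large $n$,*
$$
\sup_{\mathcal B}\mathbb P\big(\sqrt n\,|V_n-V_n^0|>\eta t\big)\le\exp\big(-c\,n^{1/4}t^{1/2}\log n\big).
$$

**Proof.** Let $\alpha_i=\sqrt n\int_{(i-1)/n}^{i/n}b(s,X_{(i-1)/n})\,\mathrm ds$. This variable is known at time $(i-1)/n$, and $|\alpha_i|\le Ke^K\Xi/\sqrt n$ by (4). Write $\operatorname{osc}_i$ for the oscillation over cell $i$. In a cell without jumps,
$$
|\sqrt n\,\Delta_i^nX-v_iZ_i-\alpha_i|\le Kn^{-1/2}\operatorname{osc}_iX .
$$
Moreover $\sum_i\operatorname{osc}_iX\le\sum_i\operatorname{osc}_iM+C\Xi$. Expand the cosine to second order in $\alpha_i$, and bound the extra error in each cell with a jump by 2. Since $\Xi\ge1$, we obtain
$$
\sqrt n\,|V_n-V_n^0|\le\frac{\omega}{\sqrt n}\Big|\sum_i\alpha_i\sin(\omega v_iZ_i)\Big|+\frac{C\,\Xi^2}{\sqrt n}+\frac Cn\sum_i\operatorname{osc}_iM .
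$$

Take $A=c_1n^{1/4}t^{1/2}$, with $c_1$ so small that the middle term is at most $\eta t/3$ on $\{\Xi\le A\}$. By (5), $\mathbb P(\Xi>A)$ satisfies the asserted bound.

On $\{\Xi\le A\}$ we may replace $\alpha_i$ by $\alpha_i1\{|\alpha_i|\le Ke^KA/\sqrt n\}$. The first term is then the modulus of a martingale with increments bounded by $CA/n$. By Azuma's inequality it exceeds $\eta t/3$ with probability at most $2e^{-ct\sqrt n}$.

The oscillations of $M$ are independent, and $\mathbb E\exp(\sqrt n\operatorname{osc}_iM)\le C$. Hence $\mathbb P(n^{-1}\sum_i\operatorname{osc}_iM>1)\le e^{Cn-n^{3/2}}$. The last two probabilities are negligible compared with the asserted bound. $\square$

**Proof of Theorem 2:** Condition (3) says that $t^2=o(n^{1/4}t^{1/2}\log n)$. Under (3), Lemma 1 shows that $\sqrt n(V_n-F)/t$ and $\sqrt n(V_n^0-F)/t$ are exponentially equivalent at speed $t^2$. This proves the MDP.

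For the converse, consider model (2) and fix $x>0$. Let $k=\lceil C_1n^{1/4}(xt)^{1/2}\rceil$, which is $o(\sqrt n)$, and let $E=\{N_{1/2}=N_1=k\}$. On $E$ we have $Dke^{-K}\le\Psi_s\le Dk$ for $s\ge1/2$. For large $n$ it follows that
$$\mathcal G(\pi_n)\le F-ck^2/n\le F-2xt/\sqrt n,$$
where $C_1$ is chosen large and independent of $x$. Given $E$, the other terms in (9) are $O_P(n^{-1/2})$. By (6),
$$
\log\mathbb P\big(\sqrt n(V_n-F)\le-xt\big)\ge-C\sqrt x\,n^{1/4}t^{1/2}\log n
$$
for large $n$, with $C$ independent of $x$. If (3) fails, the right side is at least $-C'\sqrt x\,t^2$ along a subsequence. For large $x$ this contradicts the MDP upper bound $-(x^2/(2\Sigma)+o(1))t^2$. $\square$

The next lemma reproduces in law, by an adapted drift, a shift that depends on the endpoint of a Brownian path. For slowly varying shifts the drift is barely larger than the shift. This is what makes the constant in Theorem 3 sharp.

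**Lemma 2.** *Let $0<\eta<1$, and let $f$ be smooth with $f'$ compactly supported and $\|f'\|\le1/2$. There is a function $\beta(\tau,x)$ on $[0,1]\times\mathbb R$, zero for $\tau<\eta$ and smooth with bounded derivatives for $\tau\ge\eta$, such that*
$$
\|\beta\|\le\frac{\|f\|}{1-\eta}+\sup_x|x|f'(x)^2+\frac{2\|f''\|}{\eta},\tag{10}
$$
*and the solution of $\mathrm dU_\tau=\beta(\tau,U_\tau)\,\mathrm d\tau+\mathrm dB_\tau$, $U_0=0$, with $B$ a Brownian motion, satisfies $U_1\overset d=Z+f(Z)$.*

**Proof.** For $\eta\le\tau\le1$ put
$$H_\tau(z)=z+\frac{\tau-\eta}{1-\eta}\,f(z/\tau).$$
Primes denote derivatives in $z$. We have $|H'-1|\le|f'(z/\tau)|\le1/2$ and $|H''|\le\|f''\|/\eta$. In particular $H_\tau$ is a diffeomorphism of $\mathbb R$. Define $\beta$ by
$$
\beta(\tau,H_\tau(z))=\partial_\tau H+\frac z{2\tau}\Big(H'-\frac1{H'}\Big)-\frac{H''}{2H'^2}
=\frac{f(z/\tau)}{1-\eta}-\frac z\tau\,\frac{(H'-1)^2}{2H'}-\frac{H''}{2H'^2}.
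$$
The second expression gives (10) and the regularity of $\beta$.

Let $\phi$ be smooth with bounded derivatives, and evaluate $H$ and its derivatives at $(\tau,B_\tau)$. Itô's formula gives
$$
\frac{\mathrm d}{\mathrm d\tau}\mathbb E\phi(H)=\mathbb E\Big[\phi'(H)\big(\partial_\tau H+\tfrac12H''\big)+\tfrac12\phi''(H)H'^2\Big].
$$
Gaussian integration by parts gives
$$
\mathbb E\big[\phi''(H)(H'^2-1)\big]=\mathbb E\Big[\phi'(H)\Big\{\frac{B_\tau}\tau\Big(H'-\frac1{H'}\Big)-H''\Big(1+\frac1{H'^2}\Big)\Big\}\Big].
$$
Together these yield $\frac{\mathrm d}{\mathrm d\tau}\mathbb E\phi(H)=\mathbb E[\beta(\tau,H)\phi'(H)+\frac12\phi''(H)]$.

Now let $\phi(\tau,\cdot)$ solve the backward equation $\partial_\tau\phi+\beta\phi'+\frac12\phi''=0$, with smooth compactly supported terminal value. Both $\mathbb E\phi(\tau,H_\tau(B_\tau))$ and $\mathbb E\phi(\tau,U_\tau)$ are constant on $[\eta,1]$. They agree at $\tau=\eta$, because $H_\eta(B_\eta)=B_\eta=U_\eta$. Hence $U_1\overset d=H_1(B_1)$. $\square$

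We apply the lemma on cell $i$ with the clock $\tau(s)=nv_i^{-2}\int_{(i-1)/n}^s\sigma^2$ and the Brownian motion $B_{\tau(s)}=\sqrt n\,v_i^{-1}(M_s-M_{(i-1)/n})$. This gives
$$
\tilde a_s=\frac{\sqrt n\,\sigma_s^2}{v_i}\,\beta\big(\tau(s),U_{\tau(s)}\big),\qquad
\sqrt n\Big(\int_{(i-1)/n}^{i/n}\tilde a_s\,\mathrm ds+\Delta_i^nM\Big)\overset d=v_i\big(Z+f(Z)\big).\tag{11}
$$
The drift $\tilde a$ is adapted and càdlàg. On each cell it depends only on the increments of $W$ in that cell.

**Proof of Proposition 1:** By (4),
$$\sqrt n\,|V_n-V_n^0|\le\omega\int_0^1|a_s|\,\mathrm ds+2N_1/\sqrt n\le C\,\Xi.$$
So (5) and (7) bound the error probability by $e^{-ct\log t}$. For $t=x\sqrt n$, the reverse bound follows from Theorem 1.

Let $t=o(\sqrt n)$. Take $\sigma$ constant and the jump part $DN$ of rate $\lambda$. Choose an odd smooth compactly supported $f_0$ with $\mathbb E[f_0(Z)\sin(\omega\sigma Z)]>0$. On the cells inside $[1/2,1]$ use (11) with $\eta=1/2$, $f=\epsilon f_0$ and $\epsilon=C_1t/\sqrt n$. Put $\tilde a=0$ elsewhere. By (10), $|\tilde a|\le KA$ with $A=C_2t$.

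Switch the drift off at the first time from $1/2$ onwards at which the process is below $A$. The resulting model is in $\mathcal A$. Let $E=\{N_{1/2}=N_1=\lceil2A/D\rceil\}$. The integrals of $\tilde a$ over the cells are independent, centred and bounded by $KA/n$, and $\|M\|=O_P(1)$. Hence, given $E$, the drift stays on with probability tending to one.

For small $\epsilon$ we have $\mathbb E\cos(\omega\sigma(Z+\epsilon f_0(Z)))\le F-c\epsilon$. Therefore, given $E$,
$$V_n\le F-c\epsilon/3+O(t/n)+O_P(n^{-1/2}).$$
For large $C_1$, the conditional probability of $\sqrt n(V_n-F)\le-t$ tends to one. Now apply (6). $\square$

**Proof of Theorem 3, part 1):** We have $r\ge(\log t)^2$, $r=o(\sqrt n)$ and $y\sim\sqrt{2\log t}$. Each block has $m=\sqrt n+O(1)$ cells.

*Step 1: Gaussian order statistics.* Define $q$ on $[0,\infty)$ by $\mathbb P(|Z|>q(x))=e^{-x}$. Then $q'=\mathsf m(q)$, where $\mathsf m$ is the Mills ratio. Since $0<\mathsf m\le\sqrt{\pi/2}$ and $-1\le\mathsf m'\le0$ on $[0,\infty)$, both $q'$ and $q''$ are bounded.

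Let $Z_{l,j}$ be the $j$-th largest $|Z_i|$ in block $l$. By the representation of Rényi (1953),
$$Z_{l,j}\overset d=q(\mathcal E_j),\qquad \mathcal E_j=\sum_{i=j}^m\frac{E_i}i,$$
where the $E_i$ are independent standard exponential variables. For $r/2\le j\le3r/2$,
$$
\mathbb E\,\mathcal E_j=\log\frac{\sqrt n}r+O\Big(\frac{1+|j-r|}r\Big),\qquad\operatorname{Var}\mathcal E_j\le\frac Cr .
$$

Fix $\varsigma\in[\sigma_{\min},\sigma_{\max}]$ and put $\xi=g(\varsigma Z_{l,j}/y)$. The function $x\mapsto g(\varsigma q(x)/y)$ has a bounded Lipschitz derivative, uniformly in $n$ and $\varsigma$. Its value at $\log(\sqrt n/r)$ is $e^{-u\varsigma^2}$. Hence
$$
\mathbb E\xi=e^{-u\varsigma^2}+O\Big(\frac{1+|j-r|}r\Big).\tag{12}
$$
Let $\mathcal E_j'$ be an independent copy of $\mathcal E_j$. Jensen's inequality and symmetry give, for $|\theta|\le cr$,
$$
\mathbb Ee^{\theta(\xi-\mathbb E\xi)}\le\mathbb E\cosh\big(C\theta(\mathcal E_j-\mathcal E_j')\big)=\prod_{i=j}^m\Big(1-\frac{C^2\theta^2}{i^2}\Big)^{-1}\le e^{C'\theta^2/r}.\tag{13}
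$$

*Step 2: pathwise comparison.* Let $n_l$ be the number of jumps of $N$ in $I_l$, and put $n_l'=\min\{n_l,\lfloor r/2\rfloor\}$. Let $\underline\sigma_l$ and $\overline\sigma_l$ be the minimum and maximum of $\sigma$ on $I_l$, and $s_l$ the right endpoint of $I_l$. By (4), in every cell of $I_l$ without jumps,
$$
|\sqrt n\,\Delta_i^nX-v_iZ_i|\le d_l:=K\Xi e^{Ks_l}/\sqrt n .
$$
At most $n_l$ cells have jumps. So for $n_l\le r/2$,
$$
\underline\sigma_lZ_{l,r+n_l}-d_l\le Q_l\le\overline\sigma_lZ_{l,r-n_l}+d_l .
$$
Put $\xi_l^+=g(\underline\sigma_lZ_{l,r+n_l'}/y)$ and $\xi_l^-=g(\overline\sigma_lZ_{l,r-n_l'}/y)$. Since $g$ is non-increasing and $G$-Lipschitz,
$$
\xi_l^--\frac{Gd_l}y-\frac{Cn_l}r\le g(Q_l/y)\le\xi_l^++\frac{Gd_l}y+\frac{Cn_l}r .\tag{14}
$$
For $n_l>r/2$, (14) holds because $g$ is bounded.

*Step 3: summation.* Let $S^\pm=\sum_l|I_l|\,(\xi_l^\pm-\mathbb E[\xi_l^\pm\mid\mu])$. Given $\mu$, the terms of each sum are independent. By (13),
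$$\mathbb Ee^{\theta S^\pm}\le\exp\{C\theta^2/(r\sqrt n)\}\qquad\text{for }|\theta|\le cr\sqrt n.$$
For fixed $\eta\in(0,1/2)$, the Chernoff bound gives
$$
\mathbb P\big(\sqrt n\,|S^\pm|>\eta t\big)\le2e^{-crt^2/\sqrt n}\le2e^{-ct(\log t)^2}.\tag{15}
$$

Combine (12) and (14), and use $\overline\sigma_l-\underline\sigma_l=O(n^{-1/2})$ and $\sum_l|I_l|Ke^{Ks_l}\to e^K-1$. We get
$$
\sqrt n\,|\widehat F_n-F|\le\sqrt n\max_\pm|S^\pm|+(1+o(1))\frac{G(e^K-1)\,\Xi}y+C\Big(1+\frac{\sqrt n}r+\frac{N_1}r\Big).
$$
Here $1+\sqrt n/r=o(t)$ and $N_1/r\le\Xi/(Dr)=o(1)\,\Xi/y$. Outside the events in (15), and for large $n$, an error of at least $t/\sqrt n$ thus requires
$$\Xi>\frac{(1-2\eta)\,ty}{G(e^K-1)}.$$
By (5), this has probability at most $\exp\{-(1-2\eta+o(1))C_*t(\log t)^{3/2}\}$. The bound (15) is negligible in comparison. Let $\eta\downarrow0$. $\square$

**Proof of Theorem 3, part 2):** In view of part 1), we need only a lower bound on $R_n$. We construct two models whose values of $F$ differ by more than $2t/\sqrt n$. After a burst of jumps, their increments will have the same law except in the far tails.

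*Step 1: the volatilities.* Fix $\eta\in(0,1/4)$ and $\varsigma\in(\sigma_{\min},\sigma_{\max})$, and put $\kappa=(1-3\eta)K$. Let $w:[0,1]\to[0,1]$ be Lipschitz, equal to 0 on $[0,2\eta]$ and to 1 on $[3\eta,1]$. In this proof set
$$
y=\sqrt{2(1+\eta)\log t},\qquad\Gamma=2u\varsigma e^{-u\varsigma^2}\int_0^1w(s)\,\kappa e^{\kappa(s-\eta)}\,\mathrm ds,
$$
$$
k=\Big\lceil\frac{(1+\eta)\,ty}{D\Gamma}\Big\rceil,\qquad A=Dk,\qquad\Phi(s)=Ae^{\kappa(s-\eta)} .
$$
Define
$$
\sigma_s^\pm=\varsigma\pm w(s)\frac{\kappa\Phi(s)}{y\sqrt n}.
$$
The perturbation and its Lipschitz constant are $O(t/\sqrt n)=o(1)$, so both volatilities are admissible for large $n$. The corresponding values $F^\pm$ satisfy
$$
\sqrt n\,(F^--F^+)\sim2\Gamma A/y\sim2(1+\eta)\,t.\tag{16}
$$
Write $v_i^\pm=\varsigma(1+\theta_i^\pm)$ and $e_i=\kappa\Phi(i/n)/(\varsigma y\sqrt n)$. Then $|\theta_i^\pm|\le e_i\le Ct/\sqrt n$.

*Step 2: the drifts.* Choose a smooth odd $\chi_0$ with compactly supported derivative, such that $\chi_0(x)=x$ on $[-1,1]$ and $|\chi_0|\le1+\eta$. Choose a smooth $p_0$ supported in $[-\eta,\eta]$ with $0\le p_0\le1=p_0(0)$. Then $p_0+|\chi_0|\le1+\eta$. Put $\chi(x)=y\chi_0(x/y)$ and $p(x)=yp_0(x/y)$.

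Let $s_0=\lceil\eta n\rceil/n$, and put $\tilde a^\pm=0$ before $s_0$. On each later cell $i$, use (11) with
$$
f=\frac{e_i\,p-\theta_i^\pm\chi}{1+\theta_i^\pm}.
$$
The term $\chi$ hides the change of volatility. The term $p$ makes the process grow at almost the largest permitted rate.

We have $\|f\|\le(1+\eta+o(1))e_iy$, $\|f'\|=O(e_i)$, $\sup|x|f'(x)^2=O(e_i^2y)$ and $\|f''\|=O(e_i/y)$. So (10) and (11) give, for large $n$,
$$
|\tilde a_s^\pm|\le(1+o(1))\frac{1+\eta}{1-\eta}\,\kappa\Phi(s)\le K(1-\eta)\Phi(s).\tag{17}
$$

Let $\widetilde X^\pm=\int\tilde a^\pm\,\mathrm ds+\int\sigma^\pm\,\mathrm dW+DN$, with $N$ of rate $\lambda$. The increments of its continuous part are independent. Before $s_0$ they have the same law for both signs. After $s_0$, the $i$-th one has the law of $\varsigma n^{-1/2}H_{i,\theta}(Z)$ with $\theta=\theta_i^\pm$, where
$$
H_{i,\theta}(x)=x+e_i\,p(x)+\theta\,d(x),\qquad d(x)=x-\chi(x).\tag{18}
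$$

Let $\tau^\pm=\inf\{s\ge s_0:\widetilde X_s^\pm<(1-\eta)\Phi(s)\}$. Define $X^\pm$ in the same way as $\widetilde X^\pm$, but with the drift $\tilde a_s^\pm1\{s<\tau^\pm\}$. By (17), both models $X^\pm$ are in $\mathcal A$. On $\{\tau^\pm>1\}$ we have $X^\pm=\widetilde X^\pm$.

*Step 3: the drifts stay on.* Let $E=\{N_{s_0}=N_1=k\}$. On $E$, for $s\ge s_0$,
$$\widetilde X_s^\pm=A+\int_{s_0}^s\tilde a^\pm+\int_0^s\sigma^\pm\,\mathrm dW .$$
The integrals of $\tilde a^\pm$ over the cells are independent and bounded by $CA/n$. Since $d$ is odd, (18) shows that their means after $s_0$ are
$$n^{-1}\kappa\Phi(i/n)\,\mathbb Ep_0(Z/y)=(1+o(1))\,n^{-1}\Phi'(i/n).$$
Thus $\mathbb E[\widetilde X_s^\pm\mid E]=\Phi(s)+o(A)$, uniformly in $s\ge s_0$. Also $\Phi(s)\ge A$ there. Hoeffding's maximal inequality for the drift and the Gaussian tail of the martingale give
$$
\mathbb P(\tau^\pm\le1\mid E)\le Ce^{-cn}+Ce^{-cA^2}\le Ce^{-ct^2}.\tag{19}
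$$

*Step 4: the two laws overlap.* For $|\theta|\le e_i$ and large $n$, the map $H=H_{i,\theta}$ satisfies $1/2\le H'\le2$ and $|H''|\le C$. The density $\rho_\theta$ of $H(Z)$ satisfies $\rho_\theta(H(x))=\varphi(x)/H'(x)$, where $\varphi$ is the standard normal density. Differentiating this identity in $\theta$ and in $x$, we find
$$
(\partial_\theta\log\rho_\theta)(H(x))=\frac{d(x)\big(x+H''(x)/H'(x)\big)-d'(x)}{H'(x)} .
$$
Since $d=0$ on $[-y,y]$, the right side is at most $Cx^21\{|x|>y\}$ in absolute value. Integrating $\partial_\theta\sqrt{\rho_\theta}$ in $L^2$ gives
$$
h^2\big(\rho_{\theta_i^+},\rho_{\theta_i^-}\big)\le Ce_i^2\,\mathbb E\big[Z^41\{|Z|>y\}\big]\le C\,\frac{t^2}n\,y^3\,t^{-1-\eta}.
$$
These terms tend to zero uniformly, and their sum over $i$ is $o(t)$.

Let $T$ be any estimator. By (16), for large $n$ it cannot be within $t/\sqrt n$ of both $F^+$ and $F^-$. Apply (8) to the increments of $\widetilde X^\pm$ conditionally on the path of $N$, and then use (19). This gives
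$$
\sum_\pm\mathbb P\big(\sqrt n\,|T(X^\pm)-F^\pm|\ge t\big)\ge\mathbb P(E)\big(e^{-o(t)}-Ce^{-ct^2}\big),
$$
uniformly in $T$. By (6), and since $\log k\sim\log t$,
$$
\limsup_{n\to\infty}\frac{-\log R_n(t,\mathcal A)}{t(\log t)^{3/2}}\le\frac{\sqrt2\,(1+\eta)^{3/2}}{D\Gamma}.
$$
Let $\eta\downarrow0$, and let $\varsigma$ approach a maximizer in the definition of $G$. Then $\Gamma\to G(e^K-1)$, which completes the proof. $\square$

**Proof of Theorem 4:** Lemma 1 and (7) give the upper bound on the error probability of $V_n$ in part 1). Theorem 3 gives that of $\widehat F_n$ in part 2), and Proposition 1 shows that $V_n$ does not attain it. It remains to bound $R_n(t,\mathcal B)$ from below.

Write $x=t/\sqrt n\le x_0$, and consider the volatilities
$$
\sigma^0_s=\sigma_{\min},\qquad(\sigma_s^1)^2=\sigma_{\min}^2+\epsilon\,(s-\tfrac12)_+,\qquad\epsilon=C_0x .
$$
Choose first $C_0$ large and then $x_0$ small. Then both volatilities are admissible, their values of $F$ differ by more than $2x$, and $2\epsilon/\sigma_{\min}^2\le x^{3/4}\le1/2$.

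Without drift or jumps, the two laws of each increment satisfy $h^2\le C\epsilon^2$. So (8) gives
$$
-\log R_n(t,\mathcal B)\le Ct^2.\tag{20}
$$

For the second bound, let $j=\lceil\log n/\log(1/x)\rceil$. Let $\zeta$ have the law given by the $j$-point Gauss quadrature for the standard normal distribution. We use the following classical properties:

- $\zeta$ is symmetric and $|\zeta|\le2\sqrt j$;
- its moments of order below $2j$ equal those of $Z$;
- all its even moments are at most those of $Z$, by the sign of the quadrature remainder.

Let $\mathrm{He}_m(z)=\mathbb E(z+\mathrm iZ)^m$ be the Hermite polynomials. Then $\mathbb E\,\mathrm{He}_m(\zeta)=0$ for $1\le m<2j$. For every $m$, the binomial expansion gives $|\mathbb E\,\mathrm{He}_m(\zeta)|\le2^{m/2}\,\mathbb EZ^m\le\sqrt{2^mm!}$.

Let $\gamma^2\le\epsilon$ and $\varrho=\gamma^2/(\sigma_{\min}^2+\gamma^2)$. By Mehler's formula, the $\chi^2$-divergence of the law of $\sigma_{\min}Z+\gamma\zeta$ from $\mathcal N(0,\sigma_{\min}^2+\gamma^2)$ is
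$$
\sum_{m\ge2j}\varrho^{m}\,\frac{(\mathbb E\,\mathrm{He}_m(\zeta))^2}{m!}\le2x^{3j/2}\le2n^{-3/2}.\tag{21}
$$
The same bound holds for $h^2$.

Put $\gamma_i^2=n\int_{(i-1)/n}^{i/n}\epsilon(s-\frac12)_+\,\mathrm ds$ and $A=2\sqrt{jn\epsilon}/K$. Let $\zeta_1,\dots,\zeta_n$ be independent copies of $\zeta$, independent of $W$ and $N$. They serve as a prior. For each realization, the coefficient
$$
b(s,z)=\sqrt n\,\gamma_i\zeta_i\,\min\{z_+/A,\,1\},\qquad s\in[(i-1)/n,\,i/n),
$$
satisfies Assumption 2. Let $X^0$ have this drift coefficient and volatility $\sigma^0$. Let $X^1$ have no drift and volatility $\sigma^1$. Both have the jump part $DN$ of rate $\lambda$.

Let $\widetilde X^0$ be defined like $X^0$, with the minimum replaced by 1, and let $E=\{N_{1/4}=N_1=\lceil2A/D\rceil\}$. Under the prior, the continuous part of $\widetilde X^0$ has supremum $O_P(1)$ by Kolmogorov's inequality. Since $A\to\infty$, given $E$ we have $\widetilde X^0\ge A$ on $[1/4,1]$ with probability tending to one. On that event $X^0=\widetilde X^0$, by pathwise uniqueness.

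Given $N$, the increments of $\widetilde X^0$ under the prior are independent, as are those of $X^1$. By (21) and (8), the two error probabilities of any estimator, given $E$, have sum at least $1/2-o(1)$. A supremum over $\mathcal B$ dominates an average over the prior. Hence $R_n(t,\mathcal B)\ge c\,\mathbb P(E)$, and (6) yields
$$
-\log R_n(t,\mathcal B)\le CA\log A\le C\sqrt j\;n^{1/4}t^{1/2}\log n.\tag{22}
$$
If $t\le n^{1/2-\varepsilon}$, then $j$ is bounded, and (20) and (22) prove part 1). If $x$ is fixed, then $j\asymp\log n$, and (22) proves part 2). $\square$
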